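\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{main}{Main Result}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\OT}{\widetilde{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{\bf Bandit Sequential Posted Pricing with Order Selection\\ via Commuting Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers one item to $n$ buyers, one after another, on each of $T$ days, and
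observes only who bought it. Singla and Wang showed that if the buyers have unknown
regular distributions and come in a fixed order, then prices can be learned with regret
$\OT(\poly(n)\sqrt T)$. We ask whether this remains true when the seller also chooses
the order and competes with the best order and prices.

\smallskip
It does not. For all $n\le T$, the minimax regret is
$\min\{\sqrt{2^nT},\,n^{2/5}T^{3/5}\}$ up to factors polylogarithmic in $T$. Thus a
$\sqrt T$ rate costs a factor exponential in $n$, and the best exponent compatible with
polynomial dependence on $n$ is $3/5$. The rate is the same for buyers with monotone
hazard rates. The lower bound rests on an explicit family of regular distributions whose
Bellman operators commute, so that all $n!$ orders are exactly optimal. The upper bound
comes from one optimistic algorithm and assumes no smoothness or bound on the densities.
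\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

A Sequential Posted Pricing (SPP) mechanism sells an item by making take-it-or-leave-it
offers to one buyer at a time. In the formulation of Chawla, Hartline, Malec and
Sivan~\cite{CHMS10}, the seller makes two decisions: what to charge each buyer, and in
which order to approach them. Both decisions depend on the value distributions, so a
seller who does not know the distributions has to learn both.

\medskip\noindent\textbf{Learning the Prices.}
Singla and Wang~\cite{SW24} studied the first decision under bandit feedback, holding
the order fixed. They proved regret $\OT(n^{2.5}\sqrt T)$ for regular distributions and
$\OT(n^{5/3}T^{2/3})$ for general ones. Their method uses the fact that the later buyers
affect the best price for the current buyer through a single number $C$, the revenue they
would bring if the current buyer declined. For a regular buyer, revenue as a function of
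the price then has one peak and is concave between $C$ and that peak. They call this
property \emph{half-concavity}.

\medskip\noindent\textbf{Learning the Order.}
Once the order can change, $C$ depends on which buyers are placed later, and there are
$2^{n-1}$ choices. Half-concavity holds for each choice separately. One might hope that
few choices are ever competitive. For example, in Pandora's Box the order is also part of
the policy, and it can be learned with regret $\OT(\poly(n)\sqrt T)$~\cite{GKSW24}. This
raises our question: \emph{does regularity still give $\OT(\poly(n)\sqrt T)$ regret when
the seller chooses the order?} We show that it does not, and we determine the correct rate
in both $n$ and $T$.

\subsection{Model and Results}

There are $n$ buyers with independent values $v_1,\dots,v_n\in[0,1]$. The \emph{demand
curve} of buyer $i$ is $q_i(p):=\Pr[v_i\ge p]$. A \emph{mechanism} is a permutation
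$(i_1,\dots,i_n)$ of the buyers together with prices $p_1,\dots,p_n\in[0,1]$. If the item
is unsold after $k-1$ offers, it is offered to buyer $i_k$ at price $p_k$. The expected
revenue is
\[
R:=\sum_{k=1}^n P_k\,q_{i_k}(p_k)\,p_k,
\qquad\text{where}\quad P_k:=\prod_{j<k}\big(1-q_{i_j}(p_j)\big)
\]
is the probability that the $k$-th offer is made. Let $\opt$ be the supremum of $R$ over
all mechanisms. Adapting within a day adds nothing, since the only history that leaves the
item unsold is a run of rejections.

\medskip\noindent\textbf{Bandit SPP with Order Selection.}
The demand curves are unknown. On each of $T$ days the seller picks a mechanism, fresh
values are drawn, and the seller learns which buyer, if any, bought the item. This is the
feedback of~\cite{SW24}. The \emph{regret} is $T\cdot\opt$ minus the expected total
revenue. We assume $T\ge2$ and $n\le T$. We write $\log$ for the binary logarithm, and
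tildes hide factors polylogarithmic in $T$.

\begin{main}[Informal Theorems~\ref{thm:lb} and~\ref{thm:mhr}]
For bandit SPP with order selection and $n$ regular buyers, every algorithm has worst-case
regret $\widetilde\Omega\big(\min\{\sqrt{2^nT},\,n^{2/5}T^{3/5}\}\big)$. This holds even
for buyers with monotone hazard rates.
\end{main}

Already $n=\lceil\frac15\log T\rceil$ regular buyers force regret $\Omega(T^{3/5})$, even
if all but one of the distributions are known. So no bound of the form $\poly(n)\,T^{c}$
with $c<3/5$ is possible. On the same instances, the algorithm of~\cite{SW24} has regret
$\OT(\sqrt T)$ against the best prices for any one prescribed order. Our second result
shows that both terms of the lower bound are correct.

\begin{main}[Informal Theorem~\ref{thm:ub}]
For bandit SPP with order selection and $n$ regular buyers, one algorithm has regret
$\OT\big(\min\{\sqrt{2^nT},\,n^{2/5}T^{3/5}\}\big)$.
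\end{main}

We know of no earlier regret bounds for regular buyers with order selection. Treating the
orders as unrelated problems costs a factor $\sqrt{n!}$ in place of $\sqrt{2^n}$, and a
guarantee that does not use regularity cannot beat $T^{2/3}$~\cite{KL03,PSTW23a}. For
general distributions the exponent $2/3$ is still attainable with polynomial dependence on
$n$ (Remark~\ref{rem:general}). So of the two regret guarantees in~\cite{SW24}, only the
one for regular buyers is lost when the order must be learned.

Our results concern regret and not running time. The algorithm solves a dynamic program
over subsets of buyers, and we make no claim of computational efficiency.

\subsection{Techniques}

\noindent\textbf{Lower Bound via Commuting Buyers.}
Putting a buyer with demand $q$ in front of a group that earns $C$ raises the optimal
revenue to $C+\max_p q(p)(p-C)$. We call this function of $C$ the buyer's Bellman
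operator. For each $s\in(0,1]$ we construct a regular buyer ``of size $s$'' whose operator
adds exactly $s$ to the quantity $C/(1-C)$. These operators commute, so all orders tie.

With sizes in geometric progression, the seller can give one designated buyer any of
$\Omega(2^n)$ well-separated values of $C$ at no loss. Each value calls for a different
price. We now raise that buyer's demand slightly near one secret price. Regularity allows
a bump of width $\delta$ and relative height about $\delta^2$. Some order profits from the
bump wherever it is, so the seller must search about $\min\{2^n,1/\delta\}$ locations,
spending $\delta^{-4}$ days on each. Hiding bumps in many buyers gives the factor
$n^{2/5}$.

\medskip\noindent\textbf{Upper Bound via Flat Intervals.}
We use a form of regularity that does not refer to $C$: the function $1/q$ is convex.
Each day the algorithm plays the mechanism that is best for the largest demands consistent
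with the data and with this convexity. The main lemma says that on an interval where $1/q$
is affine up to relative error $O(\eps)$, the offers that overestimate demand by a factor
$1+\eps$ account for only $\OT(\eps^{-2})$ expected sales. We then count the relevant
intervals in two ways. The entire curve needs $\OT(\eps^{-1/2})$ of them, which gives
$n^{2/5}T^{3/5}$. The near-optimal prices for one value of $C$ need $\OT(1)$ of them,
which gives $\sqrt{2^nT}$.

\subsection{Further Related Work}

\noindent\textbf{Learning Posted Prices.}
Kleinberg and Leighton~\cite{KL03} established the basic regret rates for one buyer. For
sequential buyers in a fixed order, see~\cite{SW24} for bandit feedback, \cite{JKMS24}
for sample complexity, and~\cite{ZGN26} for finite supports when only the total reward is
observed.

\medskip\noindent\textbf{The Exponent $3/5$.}
Paes Leme, Sivan, Teng and Worah~\cite{PSTW23a,PSTW23b} showed that a regular distribution
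can be described to accuracy $\eps$ by $\widetilde\Theta(\eps^{-1/2})$ bits. Learning it
takes $\widetilde\Theta(\eps^{-5/2})$ pricing queries, against
$\widetilde\Theta(\eps^{-2})$ for finding a good price. The scaling of our bumps and of
our first interval count is theirs. Our lower bound shows that a seller who chooses the
order pays the larger of these two costs, although revenue is the only goal. Br\"ustle, Di
Gregorio, Fusco and Leonardi~\cite{BDFL26} recently proved a $\widetilde\Theta(T^{3/5})$
rate for profit maximization in bilateral trade with regular agents, also using convex
reciprocals. There, monotone hazard rates restore $\sqrt T$; here they do not. The same
exponent occurs for twice-smooth multimodal revenue curves~\cite{GZMZ26}.

\medskip\noindent\textbf{Order Selection.}
Choosing the order of observation in optimal stopping was studied by Hill~\cite{Hil83} and
by Hill and Hordijk~\cite{HH85}. For known distributions, see~\cite{ASZ20,XLH20} for
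hardness and~\cite{CEGMM10} for approximation schemes. Our buyer of size $s$ is built to
have the same Bellman operator as a Poisson stream of uniform customers in the model of
Gallego and van Ryzin~\cite{GvR94}, with duration proportional to $s$. This explains why
the operators commute.

\medskip\noindent\textbf{Optimism.}
Our confidence sets test all intervals at once, as multiscale bands for shape-restricted
regression do~\cite{Dum03}. The count of overestimates is in the spirit of the eluder
dimension~\cite{RV13}. Discarding offers whose gap exceeds their error is a simple form of
the clipping argument of~\cite{SJ19}.

\section{Lower Bound for $n$ Regular Buyers}\label{sec:lb}

This section proves the following theorem.

\begin{Theorem}\label{thm:lb}
Every algorithm for bandit SPP with order selection has regret
\[
\Omega\Big(\min\Big\{\sqrt{2^nT},\ \big(1+\tfrac{n}{\log T}\big)^{2/5}\,T^{3/5}\Big\}\Big)
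\]
on some instance with $n$ regular buyers. This holds even if each day the seller learns,
for every buyer, whether that buyer would have accepted the price assigned to them.
\end{Theorem}

We start with a definition and two standard facts that both of our bounds use.

\begin{Definition}[Regularity]
For a demand curve $q$ and $x\in(0,1]$, let $v(x):=\max\{p:q(p)\ge x\}$. The distribution
is \emph{regular} if $x\,v(x)$ is concave. It has a \emph{monotone hazard rate} (MHR) if
$-\ln q$ is convex.
\end{Definition}

\begin{Lemma}[see, e.g., \cite{Ewe13}]\label{lem:convex}
A distribution on $[0,1]$ is regular if and only if $1/q:[0,1]\to[1,\infty]$ is convex. In
particular, MHR distributions are regular.
\end{Lemma}
\begin{proof}
The transformation $f(x)\mapsto y f(1/y)$ preserves concavity and is its own inverse. So
regularity is equivalent to concavity of $v(1/y)$ for $y\ge1$. This is equivalent to
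convexity of $\{(p,y):y\ge1,\ 0\le p\le v(1/y)\}$, which is the epigraph of $1/q$.
\end{proof}

\begin{Lemma}\label{lem:tel}
Fix a mechanism and write $a_k:=q_{i_k}(p_k)$. For any reals $U_1,\dots,U_n$ and
$U_{n+1}:=0$,
\begin{equation}\label{eq:tel}
U_1-R=\sum_k P_k\big(U_k-U_{k+1}-a_k(p_k-U_{k+1})\big).
\end{equation}
In particular, if $U_k$ is the revenue of offers $k,\dots,n$ under other acceptance
probabilities $a'_k,\dots,a'_n$, then
\begin{equation}\label{eq:sim}
U_1-R=\sum_k P_k\,(a'_k-a_k)(p_k-U_{k+1}).
\end{equation}
\end{Lemma}
\begin{proof}
The $k$-th term of \eqref{eq:tel} equals $P_kU_k-P_{k+1}U_{k+1}-P_ka_kp_k$. For
\eqref{eq:sim}, substitute $U_k-U_{k+1}=a'_k(p_k-U_{k+1})$.
\end{proof}

\subsection{Commuting Buyers}

For $s\in(0,1]$ and $z\ge0$, let $\rho_s(z):=1-\frac1{2+2z+s}$. A buyer of \emph{size} $s$
has demand curve
\[
Q_s(p):=
\begin{cases}
\min\Big\{1,\ \dfrac{s}{(1+s)p}\Big\} & \text{if } 0\le p\le\rho_s(0)
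   \quad\text{(the lower branch)},\\[3mm]
\dfrac{4s(1-p)}{(1+s(1-p))^2} & \text{if } \rho_s(0)\le p\le1
   \quad\text{(the upper branch)}.
\end{cases}
\]
Both formulas give $s(2+s)/(1+s)^2<1$ at $\rho_s(0)$.

\begin{Lemma}\label{lem:commute}
Let $s\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item For $z\ge0$ and $C=\frac z{1+z}$,
\[
\max_p\big\{C+Q_s(p)(p-C)\big\}=\frac{z+s}{1+z+s}.
\]
The maximum is attained at $\rho_s(z)$, and $\rho_s(z)-C\ge\frac1{2(1+z)}$.
\item $Q_s$ is the demand curve of a regular distribution. On $[\rho_s(0),1)$ we have
$Q_s\le2s$ and $(-\ln Q_s)''\ge2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Write $u=1-C=\frac1{1+z}$ and $w=1-p$. The numbers $w(1+su)$ and $u-w$ sum to
$u(1+sw)$. Hence $4w(1+su)(u-w)\le u^2(1+sw)^2$, and on the upper branch
\[
Q_s(p)(p-C)=\frac{4sw(u-w)}{(1+sw)^2}\le\frac{su^2}{1+su}.
\]
Equality holds when the two numbers coincide, that is, at $w=u/(2+su)\le u/2$. This is the
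price $\rho_s(z)$, and its margin is $u-w\ge u/2$. Prices $p\le C$ give no positive
profit. For $C<p\le\rho_s(0)$ the profit is at most $\frac s{1+s}(1-C/p)$, which is at
most the profit at $\rho_s(0)$. So the maximum in (i) equals
$1-u+\frac{su^2}{1+su}=1-\frac1{1+z+s}$.

(ii) On the upper branch $w\le1/2$. Thus $Q_s\le2s$ and
$(-\ln Q_s)''=w^{-2}-2s^2(1+sw)^{-2}\ge2$, so $1/Q_s$ is convex there. By (i) with $z=0$,
on this branch $1/Q_s$ lies above the line $(1+s)p/s$ and meets it at $\rho_s(0)$. On the
lower branch $1/Q_s$ is the maximum of this line and $1$. Hence $1/Q_s$ is convex and
non-decreasing on $[0,1]$. So $Q_s$ falls continuously from $1$ to $0$, and
Lemma~\ref{lem:convex} applies.
\end{proof}

By backward induction, buyers of total size $z$ have optimal revenue $z/(1+z)$ \emph{in
every order}. An optimal price for a buyer of size $s$ is $\rho_s(z')$, where $z'$ is the
total size of the buyers placed later.

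\subsection{Hard Instances: Proof of Theorem~\ref{thm:lb}}\label{sec:hard}

Fix integers $m\ge1$ and $b\ge5$ with $(17+b)m\le n$. Put $\tau:=\frac1{100m}$ and
$\eta:=\tau2^{-b}$. The \emph{base instance} consists of
\begin{itemize}
\item $m$ \emph{special} buyers of size $\tau$;
\item $16m$ \emph{fillers} of size $\tau$, and $m$ fillers of each size
$\tau/2,\tau/4,\dots,\tau/2^b$;
\item $n-(17+b)m$ further buyers of size $\frac1{100n}$.
\end{itemize}
The total size is at most $0.19$. Let $V_0$ be the optimal revenue of this instance.

Define the set of \emph{slots} $Z:=\eta\mathbb Z\cap[0.08,0.16)$, so that $|Z|=8m2^b$, and
let
\begin{equation}\label{eq:delta}
\delta:=10^{-4}\min\big\{(m/T)^{1/5},\ (m|Z|/T)^{1/4}\big\}\le10^{-4}.
\end{equation}
The \emph{window} of slot $z$ is $W_z:=(\rho_\tau(z)-\delta,\rho_\tau(z)+\delta)$. On
$[0,0.16]$ we have $\rho_\tau'>1/3$ and $\rho_\tau<0.571$. So the closure of each window
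lies in $(\rho_\tau(0),1)$. With $\varphi(x):=\max\{0,1-x^2\}^2$, define
\[
Q^z(p):=Q_\tau(p)\cdot
\exp\Big(\frac{\delta^2}4\,\varphi\Big(\frac{p-\rho_\tau(z)}\delta\Big)\Big).
\]
The function $\varphi$ is continuously differentiable, and $\varphi''\le8$ away from
$\pm1$. By Lemma~\ref{lem:commute}(ii), $-\ln Q^z$ is convex on the upper branch. Since
$Q^z=Q_\tau$ outside $W_z$, the function $1/Q^z$ is convex on $[0,1]$. It equals $1$ near
$0$, so it is non-decreasing. Thus $Q^z$ is a regular demand curve. On the upper branch
$Q_\tau\le2\tau$, and $Q_\tau(\rho_\tau(z))\ge4\tau\cdot0.429/1.005^2\ge1.6\tau$.
Therefore
\begin{equation}\label{eq:bump}
0\le Q^z(p)-Q_\tau(p)\le\tau\delta^2\,\one[p\in W_z]
\qquad\text{and}\qquad
(Q^z-Q_\tau)(\rho_\tau(z))\ge0.4\,\tau\delta^2 .
\end{equation}

The \emph{planted instance} draws $z_1,\dots,z_m$ independently and uniformly from $Z$,
and changes the demand of special buyer $j$ to $Q^{z_j}$. The next two lemmas say that the
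benchmark collects a constant fraction of the planted gain, and that a learner collects
much less. All expectations include the draw of the slots.

\begin{Lemma}\label{lem:opt}
In the planted instance, $\E[\opt]\ge V_0+0.06\,m\tau\delta^2$.
\end{Lemma}

\begin{Lemma}\label{lem:alg}
In the planted instance, every algorithm has expected total revenue at most
$T(V_0+0.03\,m\tau\delta^2)$, even with the stronger feedback of Theorem~\ref{thm:lb}.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By the two lemmas and \eqref{eq:delta}, for some choice of slots the regret is at least
\[
0.03\,m\tau\delta^2T=\Omega(\delta^2T)
=\Omega\big(\min\{m^{2/5}T^{3/5},\ m\sqrt{2^bT}\}\big).
\]
Let $b_0:=5+\lceil\log T\rceil$. If $22\le n<17+b_0$, take $m=1$ and $b=n-17$. This proves
the theorem because $n/\log T=O(1)$. If $n\ge17+b_0$, take $b=b_0$ and
$m=\lfloor n/(17+b_0)\rfloor=\Omega(1+n/\log T)$. The minimum is then its first term.

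For $n<22$ the claim is just $\Omega(\sqrt T)$, which is known. Finding an $\eps$-optimal
price for one MHR buyer on $[0,1]$ requires $\Omega(\eps^{-2})$ pricing
queries~\cite{PSTW23a}, and this implies regret $\Omega(\sqrt T)$, as noted
in~\cite{SW24}. Give the other buyers value $0$.
\end{proof}

\subsection{Moving Buyers to Their Slots: Proof of Lemma~\ref{lem:opt}}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Call special buyer $j$ \emph{isolated} if $|z_j-z_{j'}|\ge\tau$ for all $j'\ne j$. A given
$j'$ violates this with probability at most $2\cdot2^b/|Z|=\frac1{4m}$. So the expected
number of isolated buyers is at least $3m/4$.

We construct an order in which the total size after each isolated buyer $j$ is exactly
$z_j$. Let $y_1<\dots<y_r$ be the slots of the isolated buyers. The $r\le m$ gaps
\[
y_1,\quad y_2-y_1-\tau,\quad\dots,\quad y_r-y_{r-1}-\tau
\]
are non-negative multiples of $\eta$, and their sum is less than $0.16=16m\tau$. Each gap
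is a multiple of $\tau$ plus a sum of distinct terms from $\tau/2,\dots,\tau/2^b$. So
there are enough fillers to fill all gaps exactly. Build the order from the back,
alternating between the fillers of a gap and the next isolated buyer. Put all unused
buyers at the front.

Use the optimal prices of the base instance for this order. They earn $V_0$ in the base
instance, and isolated buyer $j$ is offered $\rho_\tau(z_j)$. Let $a_k$ and $a'_k$ be the
planted and base acceptance probabilities. By \eqref{eq:sim}, the planted revenue is
\[
V_0+\sum_kP_k\,(a_k-a'_k)(p_k-U_{k+1}),
\]
where $U_{k+1}$ is the base revenue of the later buyers. Every term is non-negative. All
prices are on upper branches, so $\sum_ka_k\le2\cdot0.19\cdot e^{\delta^2/4}<1/2$ and
$P_k\ge1/2$. For an isolated buyer, Lemma~\ref{lem:commute}(i) gives
$p_k-U_{k+1}\ge0.4$, and \eqref{eq:bump} gives $a_k-a'_k\ge0.4\tau\delta^2$. Each isolated
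buyer therefore adds at least $0.08\tau\delta^2$, which proves the lemma.
\end{proof}

\subsection{The Windows Are Hard to Find: Proof of Lemma~\ref{lem:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Say that a mechanism \emph{hits} special buyer $j$ if the price of $j$ lies in $W_{z_j}$.
Every mechanism earns at most $V_0$ in the base instance. By \eqref{eq:sim} and
\eqref{eq:bump}, its planted revenue satisfies
\begin{equation}\label{eq:hits}
R\le V_0+\tau\delta^2\cdot(\text{number of special buyers hit}).
\end{equation}
So it suffices to show that each $j$ is hit on at most $0.03T$ days in expectation.

Fix $j$ and the slots of the other special buyers. Let $\mathbf P_z$ be the law of the
history when $z_j=z$, and $\mathbf P_0$ its law when buyer $j$ has demand $Q_\tau$. Let
$N_z$ count the days on which the price of $j$ lies in $W_z$. Since $\rho'_\tau>1/3$, a
price lies in at most $6\delta/\eta+1$ windows. Hence
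\[
\frac1{|Z|}\sum_{z\in Z}N_z\le fT,
\qquad\text{where}\quad f:=75\delta+\frac1{|Z|}\le0.015 .
\]
The two laws differ only in the response of buyer $j$ to prices in $W_z$. At such a price
$Q^z-Q_\tau\le Q^z\delta^2/4$ and $Q^z\le3\tau$, so the KL divergence between the two
responses is at most $\frac{(Q^z-Q_\tau)^2}{Q^z(1-Q^z)}\le\tau\delta^4$. The chain rule
gives $\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_z)\le\tau\delta^4\,\E_0[N_z]$. By the
inequalities of Pinsker and Jensen,
\[
\frac1{|Z|}\sum_z\E_z[N_z]
\le\frac1{|Z|}\sum_z\Big(\E_0[N_z]+T\sqrt{\tau\delta^4\E_0[N_z]/2}\Big)
\le T\Big(f+\sqrt{\tau\delta^4fT/2}\Big).
\]
By \eqref{eq:delta}, $\tau\delta^4fT=\frac T{100m}(75\delta^5+\delta^4/|Z|)\le10^{-16}$.
The right side is therefore below $0.03T$.
\end{proof}

\subsection{Buyers with Monotone Hazard Rates}

Only the lower branch of $Q_s$ violates the MHR condition, and it can be replaced at
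little cost.

\begin{Theorem}\label{thm:mhr}
Theorem~\ref{thm:lb} holds for MHR buyers, with the bound divided by $\log T$.
\end{Theorem}
\begin{proof}
For $n\le22$ use the single-buyer bound again. Otherwise take the construction above with
$n-1$ buyers. Allow negative values for the moment, and replace each lower branch by
\[
\min\big\{1,\ Q_s(\rho_s(0))\,e^{1-p/\rho_s(0)}\big\}
\qquad\text{for all real } p\le\rho_s(0).
\]
The value and the left derivative at $\rho_s(0)$ are unchanged. So $-\ln Q_s$ and
$-\ln Q^z$ are now convex everywhere. For $p>0$ the new branch lies below the old one,
because $e^{1-x}\le1/x$. Hence Lemma~\ref{lem:commute}(i) remains true, and so do
Lemma~\ref{lem:opt} and \eqref{eq:hits} for prices in $[0,1]$. The smallest size satisfies
$s_{\min}\ge T^{-O(1)}$, and $Q_s(\rho_s(0))\ge s/2$. So all values lie in $[-D,1]$, where
$D:=\ln(2/s_{\min})=O(\log T)$.

Add one buyer whose value is always $0$, and map all values by $A(v):=(v+D)/(1+D)$. This
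gives $n$ MHR buyers on $[0,1]$. Take a mechanism with revenue $R$ before the map, and
append an offer of $0$ to the added buyer. After the map it earns $A(R)$. So the expected
optimum is at least $A(V_0+0.06m\tau\delta^2)$.

Conversely, a mechanism that assigns price $A(p_i)$ to each buyer $i$ earns at most
\[
A\big(\E\big[\max(\{0\}\cup\{p_i:v_i\ge p_i\})\big]\big).
\]
The inner expectation is at most the revenue before the map of the following mechanism for
the $n-1$ original buyers: replace negative prices by $1$, and offer the prices in
decreasing order. That revenue is bounded by \eqref{eq:hits}, with the same hits. The bound
on the number of hits in Lemma~\ref{lem:alg} does not depend on the lower branches or on
the added buyer. So the regret is at least $0.03\,m\tau\delta^2T/(1+D)$.
\end{proof}

\section{Matching Upper Bound for $n$ Regular Buyers}\label{sec:ub}

\begin{Theorem}\label{thm:ub}
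For bandit SPP with order selection and $n$ regular buyers, Algorithm~\ref{alg} has regret
$O\big(\min\{\sqrt{n2^nT},\ n^{2/5}T^{3/5}\}\cdot\log^2T\big)$.
\end{Theorem}

The factor $\sqrt n$ in the first term matters only if $2^n\le T$, in which case it is at
most $\sqrt{\log T}$. So this matches Theorem~\ref{thm:lb} up to logarithmic factors.

\subsection{Notation and Algorithm}

\begin{itemize}
\item $G:=\{0,\frac1K,\dots,1\}$ is the price grid, with $K:=\lceil\sqrt{T/n}\,\rceil$. In
this section an \emph{interval} is a set of consecutive points of $G$.
\item $\pi_i(C):=\max_{p\in G}q_i(p)(p-C)$.
\item $V(S)$ is the optimal revenue from the set $S$ of buyers using prices in $G$. Thus
$V(\emptyset)=0$ and
\begin{equation}\label{eq:dp}
V(S)=\max_{i\in S,\ p\in G}
\big\{V(S\setminus i)+q_i(p)\big(p-V(S\setminus i)\big)\big\}.
\end{equation}
Some maximizer has $p\ge V(S\setminus i)$, since the price $1$ is available.
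\item Fix a day, a buyer $i$ and an interval $J$. Consider the offers made to $i$ on
earlier days at prices in $J$. The feedback reveals these offers and their outcomes. Let
$Y_i(J)$ be the number accepted. For $\theta:G\to[0,1]$, let $M_i(\theta,J)$ be the sum of
$\theta(p)$ over these offers.
\item With $\beta:=10\sqrt{\ln T}$, the confidence set of buyer $i$ on that day is
\[
\Theta_i:=\Big\{\theta:G\to[0,1]\ :\ 1/\theta\text{ is convex, and }
\big|\sqrt{M_i(\theta,J)}-\sqrt{Y_i(J)}\big|\le\beta\text{ for all intervals }J\Big\}.
\]
\end{itemize}

\begin{algorithm}[tbh]
\caption{Optimistic Order and Prices}\label{alg}
\For{each day $t=1,\dots,T$}{
Let $\bar q_i(p)\gets\sup_{\theta\in\Theta_i}\theta(p)$ for all $i$ and $p\in G$, or
$\bar q_i\gets1$ if $\Theta_i$ is empty.\\
Compute $\bar V$ by \eqref{eq:dp}, with $\bar q_i$ in place of $q_i$. Let
$S_1\gets[n]$.\\
\For{$k=1,\dots,n$}{
Let $(i_k,p_k)$ attain $\bar V(S_k)$, with $p_k\ge\bar V(S_k\setminus i_k)$. Let
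$S_{k+1}\gets S_k\setminus i_k$.}
Play the order $(i_1,\dots,i_n)$ with prices $(p_1,\dots,p_n)$.}
\end{algorithm}

A day is \emph{clean} if $q_i\in\Theta_i$ for every $i$. On a clean day,
\begin{equation}\label{eq:close}
\big|\sqrt{M_i(\theta,J)}-\sqrt{M_i(q_i,J)}\big|\le2\beta
\qquad\text{for all }\theta\in\Theta_i\text{ and all intervals }J .
\end{equation}
The \emph{mass} of an offer to buyer $i$ at price $p$ is $q_i(p)$. The expected total mass
of all offers made equals the expected number of sales, so it is at most $T$.

\subsection{Regret of the Algorithm: Proof of Theorem~\ref{thm:ub}}

\begin{Definition}[Flat Interval]
An interval $I$ is \emph{$\eps$-flat} for buyer $i$ if there are $H\ge1$ and an affine
function $\ell$ such that, on $I$,
\[
H\le1/q_i\le2H\qquad\text{and}\qquad0\le1/q_i-\ell\le\eps H/20 .
\]
\end{Definition}

We derive the theorem from three lemmas, which are proved in the following subsections.

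\begin{Lemma}\label{lem:flat}
Let $\eps\in(0,1]$ and let $I$ be $\eps$-flat for buyer $i$. The offers made to $i$ on
clean days, at prices $p\in I$ with $\bar q_i(p)>(1+\eps)q_i(p)$, have total mass
$O(\eps^{-2}\log^3T)$.
\end{Lemma}

\begin{Lemma}\label{lem:cover}
Let $\eps\in[1/T,1]$ and $G_i:=\{p\in G:q_i(p)\ge T^{-2}\}$.
\begin{enumerate}[label=(\roman*)]
\item $G_i$ is covered by $O(\eps^{-1/2}\log^2T)$ intervals that are $\eps$-flat for $i$.
\item If $\pi_i(C)>0$, then $\{p\in G_i:\pi_i(C)\le(1+4\eps)q_i(p)(p-C)\}$ is covered by
$O(\log T)$ such intervals.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:clean}
With probability at least $1-1/T$, all days are clean.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
A mechanism earns at most the highest of its prices that would be accepted, with equality
if the prices are offered in decreasing order. Rounding prices down to $G$ lowers this
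quantity by at most $1/K$. Hence $V([n])\ge\opt-1/K$. The grid therefore costs at most
$T/K\le\sqrt{nT}$ in total. By Lemma~\ref{lem:clean}, days that are not clean cost at most
$1$ in expectation.

\medskip\noindent\textbf{Step 1: Charging regret to offers.}
Consider a clean day, and let $r:=V([n])-R$ for the mechanism played. We have
$\bar q_i\ge q_i$. The expression $C+a(p-C)$ is non-decreasing in $C$ for $a\le1$, and in
$a$ for $p\ge C$. Induction on \eqref{eq:dp} therefore gives $\bar V\ge V$. For the $k$-th
offer write $i=i_k$, $p=p_k$ and $C=V(S_{k+1})$, and define its \emph{error} and
\emph{gap} by
\[
w_k:=\big(\bar q_i(p)-q_i(p)\big)\big(p-\bar V(S_{k+1})\big)\ge0,
\qquad
\gamma_k:=\pi_i(C)-q_i(p)(p-C)\ge0 .
\]
Equation \eqref{eq:sim} with $U_k=\bar V(S_k)$ gives $r\le\sum_kP_kw_k$. Equation
\eqref{eq:tel} with $U_k=V(S_k)\ge C+\pi_i(C)$ gives $r\ge\sum_kP_k\gamma_k$. Hence
\[
r=2r-r\le\sum_kP_k(2w_k-\gamma_k)\le2\sum_kP_k\,w_k\,\one[\gamma_k<2w_k].
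\]
Call an offer \emph{charged} if it is actually made, its day is clean, and
$\gamma_k<2w_k$. Given the past, $w_k$ and $\gamma_k$ are fixed and the $k$-th offer is
made with probability $P_k$. So it remains to bound the expected total error of the charged
offers.

\medskip\noindent\textbf{Step 2: Summing the errors.}
Let $B:=\min\{\sqrt{n2^nT},n^{2/5}T^{3/5}\}\log^2T$. We may assume $B<T$. Let
$\eps_0\in[1/T,1]$ be the smallest power of two that is at least $B/T$. Write $q$ and
$\bar q$ for the true and optimistic demand of an offer, so that its error is at most
$\bar q-q$. Assign each charged offer to the first of the following cases that applies.

\smallskip\noindent\textbf{Case 1:} $\bar q>2q$. Suppose the same buyer was offered the
same price $N\ge1$ times before. Then \eqref{eq:close} for this single price gives
$(1-2^{-1/2})\sqrt{N\bar q}\le2\beta$, so $\bar q=O(\beta^2/N)$. Summing over $N$, prices
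and buyers, the total error is $O(nK\log^2T)=O(\sqrt{nT}\log^2T)$.

\smallskip\noindent\textbf{Case 2:} $q<T^{-2}$. Each error is at most $q$, and there are at
most $nT$ offers. The total is at most $1$.

\smallskip\noindent\textbf{Case 3:} $\bar q\le(1+\eps_0)q$. Each error is at most $\eps_0$
times the mass of the offer. The expected total is at most $\eps_0T\le2B$.

\smallskip\noindent\textbf{Case 4:} $(1+\eps)q<\bar q\le(1+2\eps)q$ for some
$\eps\in\{\eps_0,2\eps_0,\dots,\frac12\}$. Here $p\in G_i$. Since the offer is charged and
$\bar V(S_{k+1})\ge C$, we have $0\le\gamma_k<2w_k\le4\eps q\,(p-C)$. Therefore
\[
0<q\,(p-C)\le\pi_i(C)\le(1+4\eps)\,q\,(p-C).
\]
For each buyer, $C=V(S_{k+1})$ ranges over a fixed set of at most $2^{n-1}$ numbers. By
the two parts of Lemma~\ref{lem:cover}, for given $i$ and $\eps$ the prices of these offers
lie in a fixed family of $O(\min\{2^n\log T,\ \eps^{-1/2}\log^2T\})$ intervals that are
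$\eps$-flat. By Lemma~\ref{lem:flat}, each interval contributes error
$2\eps\cdot O(\eps^{-2}\log^3T)$. Summing over buyers and over the geometric sequence of
$\eps$ gives
\[
O\big(\min\{n2^n\eps_0^{-1}\log^4T,\ \ n\eps_0^{-3/2}\log^5T\}\big)=O(B).
\]
For the last step, use $\eps_0\ge B/T$ in the term that corresponds to the minimum
defining $B$.

\smallskip
Since $n\le T$, we also have $\sqrt{nT}\log^2T\le B$. So the regret is $O(B)$.
\end{proof}

\begin{Remark}[General Distributions]\label{rem:general}
\normalfont
Without regularity, drop convexity from the definition of $\Theta_i$. Only Case~4 changes.
Applying \eqref{eq:close} to a single price bounds the mass of the Case~4 offers at that
price by $O(\eps^{-2}\log T)$. The regret is then $\OT(T/K+\eps_0T+nK/\eps_0)$. Taking $K$
and $1/\eps_0$ of order $(T/n)^{1/3}$ gives $\OT(n^{1/3}T^{2/3})$.
\end{Remark}

\subsection{Few Overestimates on a Flat Interval: Proof of Lemma~\ref{lem:flat}}

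If a convex function is known accurately at two points, extrapolation bounds it from below
a short distance beyond them. A new overestimate must therefore lie far from the earlier
ones, compared with their distances from each other. The following claim shows that this
cannot happen often.

\begin{Claim}\label{clm:sparse}
Consider a sequence of distinct points of $G$. Suppose that $|x-b|>|b-a|$ whenever $a$ and
$b$ both precede $x$ in the sequence and $b$ lies strictly between $a$ and $x$. Then the
sequence has length $O(\log^2(2K))$.
\end{Claim}
\begin{proof}
Call a point \emph{outer} if it is not in the convex hull of its predecessors. The first
two points are outer and are at least $1/K$ apart. Each later outer point more than doubles
the length of the hull. So there are at most $2+\log K$ outer points.

Now consider a maximal run of consecutive points that are not outer. During the run the
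hull is a fixed segment $[a,a']$. Let $b$ precede $x$ in the run, with both in the left
half of the segment. If $x<b$, the hypothesis for $a',b,x$ gives $b-x>a'-b\ge b-a$. This
means $x<a$, which is impossible. So $b<x$, and the hypothesis for $a,b,x$ gives
$x-a>2(b-a)$. Hence the run has at most $1+\log K$ points in the left half. The right half
is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Write $q=q_i$ and $h=1/q$, and let $H$ and $\ell$ witness the flatness of $I$. Let
$x_1,\dots,x_N\in I$ be the prices of the offers in question, in order of time. These
offers fall on different days. For the $s$-th offer, choose $\theta_s$ in that day's
confidence set with $\theta_s(x_s)>(1+\eps)q(x_s)$, and set
\[
d_s:=\frac{\ell-1/\theta_s}{\eps H}.
\]
This function is concave on $I$, with values in $[-\infty,\infty)$. It satisfies
\begin{equation}\label{eq:peak}
d_s(x_s)\ge\frac{h(x_s)}{\eps H}\Big(1-\frac1{1+\eps}\Big)-\frac1{20}\ge\frac9{20}.
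\end{equation}
Say that an offer $r<s$ \emph{conflicts} with $s$ if $|d_s(x_r)|\ge3/20$.

\medskip\noindent\emph{Each offer has few conflicts.}
By concavity, $\{p\in I:d_s(p)\ge3/20\}$ is an interval. On it,
$1/\theta_s\le h-3\eps H/20\le(1-3\eps/40)h$, so $\theta_s\ge(1+\eps/20)q$. Likewise
$\{p\in I:d_s(p)\le-3/20\}$ is a union of at most two intervals. On them,
$1/\theta_s\ge h+\eps H/10\ge(1+\eps/20)h$, so $\theta_s\le q/(1+\eps/20)$. For each of
these three intervals $J$, equation \eqref{eq:close} on the day of offer $s$ gives
\[
\frac\eps{50}\sqrt{M_i(q,J)}\le\big|\sqrt{M_i(\theta_s,J)}-\sqrt{M_i(q,J)}\big|\le2\beta .
\]
Every earlier offer in $J$ adds at least $\frac1{2H}$ to $M_i(q,J)$. So at most
$\Gamma:=6H(100\beta/\eps)^2$ offers conflict with $s$.

\medskip\noindent\emph{A subsequence without conflicts is short.}
Keep the last offer and delete the offers that conflict with it. Repeat with the latest
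offer that is neither kept nor deleted. This keeps at least $N/(\Gamma+1)$ offers, and
$|d_s(x_r)|<3/20$ for all kept $r<s$. By \eqref{eq:peak}, the kept prices are distinct. Let
$a$ and $b$ be kept prices that precede a kept price $x_s$, with $b$ strictly between $a$
and $x_s$. Concavity gives
\[
\frac9{20}\le d_s(x_s)\le d_s(b)+\frac{|x_s-b|}{|b-a|}\big(d_s(b)-d_s(a)\big)
<\frac3{20}+\frac6{20}\cdot\frac{|x_s-b|}{|b-a|}.
\]
So $|x_s-b|>|b-a|$, and Claim~\ref{clm:sparse} yields $N=O(\Gamma\log^2T)$. Each offer has
mass at most $1/H$. The total mass is therefore
$O(\beta^2\eps^{-2}\log^2T)=O(\eps^{-2}\log^3T)$.
\end{proof}

\subsection{Counting Flat Intervals: Proof of Lemma~\ref{lem:cover}}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The function $h=1/q_i$ is non-decreasing, and it is convex by Lemma~\ref{lem:convex}. So
$G_i$ is covered by $O(\log T)$ intervals of the form $\{p\in G:H\le h(p)<2H\}$, with $H$ a
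power of two. Fix one of them, with points $x_0<\dots<x_r$.

\smallskip
(i) Let $\alpha:=\sqrt{\eps/20}$. The increments $\Delta_j:=h(x_{j+1})-h(x_j)$, for $j<r$,
are non-decreasing and lie in $[0,H)$. The singleton $\{x_r\}$ is flat. The points $x_j$
with $\Delta_j\le\alpha^2H/K$ form an interval on which $h$ rises by at most $\alpha^2H$.
This interval is flat with constant $\ell$. Group the remaining points by the pair
\[
\big(\lfloor\log_{1+\alpha}\Delta_j\rfloor,\ \lfloor h(x_j)/(\alpha H)\rfloor\big).
\]
Both coordinates are non-decreasing in $j$. So the groups are intervals, and there are
$O(\alpha^{-1}\log(K/\alpha^2))=O(\eps^{-1/2}\log T)$ of them. For a group starting at
$x_k$, let $\ell(x_j):=h(x_k)+(j-k)\Delta_k$. Within the group,
\[
0\le h(x_j)-\ell(x_j)\le\alpha(j-k)\Delta_k\le\alpha\big(h(x_j)-h(x_k)\big)
\le\alpha^2H=\eps H/20 .
\]

(ii) Let $\ell(p):=(p-C)/\pi_i(C)$. The definition of $\pi_i$ gives $\ell\le h$ on $G$. The
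prices to be covered satisfy $h\le(1+4\eps)\ell$, hence $0\le h-\ell\le4\eps h\le8\eps H$.
As $h-\ell$ is convex, we can split $\{x_0,\dots,x_r\}$ into two intervals on which it is
monotone. In each, group the points with $h-\ell\le8\eps H$ by the value of
$\lfloor20(h-\ell)/(\eps H)\rfloor$. This gives at most $2\cdot161$ intervals. Each is
$\eps$-flat, as witnessed by a vertical translate of $\ell$.
\end{proof}

\subsection{Concentration: Proof of Lemma~\ref{lem:clean}}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
By Lemma~\ref{lem:convex}, only the interval constraints need checking. Fix $i$ and $J$,
and write $Y=Y_i(J)$, $M=M_i(q_i,J)$ and $L:=10\ln T$. Whether buyer $i$ receives an offer,
and at what price, does not depend on that day's $v_i$. Since
$e^\lambda-1\le\lambda+\lambda^2$ for $|\lambda|\le1$, the process
$\exp(\lambda(Y-M)-\lambda^2M)$ is a supermartingale for such $\lambda$. By Ville's
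inequality, it ever exceeds $e^L$ with probability at most $T^{-10}$.

Take a union bound over $i$, $J$ and $\lambda=\pm2^{-j}$ with
$0\le j\le\lceil\log T\rceil$. There are at most $16T^4\le T^9$ choices. So with
probability at least $1-1/T$, on all days and for all these choices,
\[
|Y-M|\le2^{-j}M+2^jL .
\]
If $M\le L$, take $j=0$ to get $|\sqrt Y-\sqrt M|\le\sqrt{|Y-M|}\le\sqrt{2L}$. Otherwise
$L<M\le T$, and we can take $j$ with $\frac12\sqrt{L/M}<2^{-j}\le\sqrt{L/M}$. Then
$|Y-M|\le3\sqrt{LM}$, so $|\sqrt Y-\sqrt M|\le3\sqrt L$. Both bounds are at most $\beta$.
\end{proof}

\end{document}
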